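\documentclass[pmlr]{jmlr}
\usepackage{booktabs}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}

\title[Reach Set Guarantees from a Union Bound]{Conformal Reach Set Guarantees from a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The set of states that a dynamical system can reach may be estimated from data by a sublevel set of a Christoffel polynomial. Tebjou, Frehse and Chamroukhi select the level by conformal prediction and bound, with high confidence, the probability mass that the estimate covers. Earlier proofs of such bounds pass through quantiles, uniform order statistics or moment sequences. In this paper, we obtain the bounds from a single union bound. For $N$ calibration points, the probability of covering mass at most $t$ is an $N$-th power $\beta^N$, and it is also at most $Nt^{N-1}$. Since $\beta$ does not depend on $N$, it follows that $\beta\le t$, which is the sharp result. Ties need no separate treatment. Changing the sign of the score gives the upper bound on coverage, and a count of successes gives the guarantee with outliers. We also identify the exact hypothesis for the upper bound, which is stated too broadly in the original theorem.
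\end{abstract}

\section{Introduction}

Safety analysis in control and in formal verification rests on knowing which states a system can reach. When the dynamics are accessible only through simulations or measurements, this set has to be estimated from a sample. The natural guarantee is then \emph{probably approximately correct} (PAC): with high probability over the sample, the estimate contains most of the mass of the state distribution.

\citet{devonport} build such estimates from the empirical Christoffel function studied by \citet{lasserre}. \citet{tebjou} add a separate calibration set and obtain guarantees that depend on neither the dimension nor the degree. Their main result, Theorem~4, bounds the covered mass from both sides, and their Theorem~5 extends the lower bound to calibration sets with outliers. Our purpose is to prove these two results with as few tools as possible.

\paragraph{Related Work}
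The guarantees belong to the theory of tolerance regions of \citet{wilks} and \citet{scheffe}. The usual proof maps the scores to uniform variables by the probability integral transform and then studies their order statistics; see \citet[Sect.~4.1]{abb} and \citet{ramos}. \citet{tebjou} take this route, importing the lower bound from \citet{bates}. The most direct complete proof that we know is that of \citet[Props.~2a and~2b]{vovk}, who constructs a quantile of the score distribution and counts the calibration points beyond it. \citet{marques} derives the law of the coverage from de Finetti's theorem. More recently, the conformal bounds have been recovered within general theories of decision rules, through moment identities \citep{calafioreA} and through limits of finite populations \citep{calafioreB}.

Our proof combines two known ideas. The first is the union bound for sample compression \citep{littlestone,floyd}, used here for compression to one point. On its own, it loses a factor $N$. The second is the tensor power trick, described for instance by \citet{tao}, which removes such a factor from a bound on a multiplicative quantity. Using all sample sizes to constrain one fixed distribution is also the idea behind the moment argument of \citet{campi}. We have not seen the two ideas combined to prove the conformal guarantee. We claim novelty only for this proof, not for the inequalities.

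\paragraph{Contributions}
This paper offers the following:
\begin{itemize}
\itemsep=0ex
\item We prove the main theorem of \citet{tebjou} from independence, one union bound and the limit $N^{1/N}\to1$. No result from conformal prediction is imported, and the probability integral transform comes out as a special case.
\item We deduce the guarantee with outliers in a few more lines. In both results, the nonconformity function need only be measurable.
\item We correct two points in the original. Its upper bound on coverage holds exactly when the score distribution has no atoms, and its lower bound does not extend to transductive conformal prediction.
\end{itemize}

\paragraph{Structure of the paper}
Section~\ref{sec:setting} recalls the setting. Section~\ref{sec:conformal} proves the main theorem and examines its hypotheses; the whole proof is in Section~\ref{sec:guarantees}. Section~\ref{sec:outliers} treats outliers, and Section~\ref{sec:comparison} compares the argument with earlier ones.

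\section{Reach Sets and Christoffel Functions}
\label{sec:setting}

A transition function $f:\mathbb{R}^n\to\mathbb{R}^n$ and an initial set $\mathcal{I}$ determine the reach set $\mathcal{S}=f(\mathcal{I})$. We observe states drawn from a Borel probability measure $\mu$ concentrated on $\mathcal{S}$. The \emph{coverage} of an estimate $\hat{\mathcal{S}}$ is $\mu(\hat{\mathcal{S}})$.

Let $\mathbf{v}_d(\bx)$ list the monomials in $\bx$ of degree at most $d$, and let $\widehat{\mathbf{M}}_d$ be the average of $\mathbf{v}_d\mathbf{v}_d^\top$ over a training set. When this matrix is invertible, the empirical \emph{Christoffel polynomial} is
\begin{equation}\label{eq:christoffel}
r(\bx)=\mathbf{v}_d(\bx)^\top\,\widehat{\mathbf{M}}_d^{-1}\,\mathbf{v}_d(\bx).
\end{equation}
It tends to be large far from the training data, so its sublevel sets serve as estimates of $\mathcal{S}$. What remains is to choose the level.

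\section{Reach Set Guarantees with Conformal Prediction}
\label{sec:conformal}

The level is chosen on a calibration set $\cD=\{\bx^1,\ldots,\bx^N\}$, drawn i.i.d.\ from $\mu$ and independently of the training set. We condition on the training set throughout. The \emph{nonconformity function} $r:\mathbb{R}^n\to\mathbb{R}$ is then fixed, and it may be \eqref{eq:christoffel} or any other Borel function. We call $r(\bx)$ the \emph{score} of $\bx$. For $1\le k\le N$, the conformal region is
\[
C_{\cD}^{k/N}=\bigl\{\by\in\mathbb{R}^n \bigm| r(\bx^i)\ge r(\by)\text{ for at least $k$ indices $i$}\bigr\}.
\]
The reach set estimate is $\hat{\mathcal{S}}=C_{\cD}^{1/N}$. We say that there are \emph{no ties} if $\mu\{r=a\}=0$ for every $a\in\mathbb{R}$, that is, if the score has a continuous distribution.

\subsection{Statistical Guarantees}
\label{sec:guarantees}

To each point we attach its sublevel set and the mass of that set:
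\[
L(\bx)=\{\by\mid r(\by)\le r(\bx)\},\qquad u(\bx)=\mu\bigl(L(\bx)\bigr).
\]
The function $u$ is measurable, being a monotone function of the score. The region $C_{\cD}^{1/N}$ is the largest of the nested sets $L(\bx^i)$, so its coverage is $\max_i u(\bx^i)$.

\begin{theorem}\label{thm:power}
For all $N\ge1$ and $t\in(0,1)$,
\[
\PP\Bigl[\mu\bigl(C_{\cD}^{1/N}\bigr)\le t\Bigr]\le t^N,
\]
with equality if there are no ties.
\end{theorem}

\begin{proof}
Let $\beta=\mu\{u\le t\}$. The event says that $u(\bx^i)\le t$ for all $i$, so its probability is $\beta^N$. On this event, some $\bx^i$ (any point of highest score) satisfies $u(\bx^i)\le t$ and has the other $N-1$ points in $L(\bx^i)$. For a fixed $i$, conditioning on $\bx^i$ shows that this has probability at most $t^{N-1}$. Summing over $i$ gives
\begin{equation}\label{eq:key}
\beta^N\le N\,t^{N-1}.
\end{equation}
This holds for every $N$, with the same $\beta$. Taking $N$-th roots and letting $N\to\infty$ yields $\beta\le t$.

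If there are no ties, replacing $r$ by $-r$ replaces $u$ by $1-u$. The bound just proved, applied to $-r$ and $1-t$, gives $1-\beta\le\mu\{1-u\le1-t\}\le1-t$. Hence $\beta=t$.
\end{proof}

The main theorem follows by choosing $t$.

\begin{theorem}[Thm.~4 of \citealp{tebjou}]\label{thm:main}
For every $\delta\in(0,1)$,
\begin{equation}\label{eq:lower}
\PP\Bigl[\mu\bigl(C_{\cD}^{1/N}\bigr)\ge\delta^{1/N}\Bigr]\ge1-\delta.
\end{equation}
If there are no ties, then also
\begin{equation}\label{eq:upper}
\PP\Bigl[\mu\bigl(C_{\cD}^{1/N}\bigr)\le(1-\delta)^{1/N}\Bigr]\ge1-\delta
\end{equation}
and, for $\delta\in(0,1/2)$,
\begin{equation}\label{eq:both}
\PP\Bigl[\delta^{1/N}\le\mu\bigl(C_{\cD}^{1/N}\bigr)\le(1-\delta)^{1/N}\Bigr]\ge1-2\delta.
\end{equation}
\end{theorem}

\begin{proof}
In Theorem~\ref{thm:power}, take $t=\delta^{1/N}$ for \eqref{eq:lower} and $t=(1-\delta)^{1/N}$ for \eqref{eq:upper}. Adding the two failure probabilities gives \eqref{eq:both}.
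\end{proof}

\begin{example}
Let $N=2000$ and $\delta=0.01$. Used only at this sample size, the union bound \eqref{eq:key} certifies a coverage of $(\delta/N)^{1/(N-1)}\approx99.39\%$. Used at all sample sizes, it certifies $\delta^{1/N}\approx99.77\%$ for the same $2000$ points. By the equality in Theorem~\ref{thm:power}, this cannot be improved.
\end{example}

\subsection{The Role of the Hypotheses}
\label{sec:hypotheses}

This subsection is not needed for the proof. It relates Theorem~\ref{thm:main} to the wording of the original.

\citet{tebjou} state \eqref{eq:upper} and \eqref{eq:both} for a continuous function $r$ and a continuous measure $\mu$. Their argument begins by inferring that the score has a continuous distribution, which is our hypothesis of no ties. This inference is not valid in general. A constant $r$ is continuous and always gives coverage $1$, so that \eqref{eq:upper} and \eqref{eq:both} fail. The next statement shows that our hypothesis is the weakest possible for \eqref{eq:upper}, and that it covers the intended application.

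\begin{proposition}\label{prop:ties}
(a) If \eqref{eq:upper} holds for some $N$ and all $\delta\in(0,1)$, then there are no ties.
(b) If $\mu$ has a density and $r$ is the Christoffel polynomial \eqref{eq:christoffel} with $d\ge1$, then there are no ties.
\end{proposition}

\begin{proof}
(a) If $\mu\{r=a\}>0$, choose $t$ with $\mu\{r<a\}<t<\mu\{r\le a\}$. Then $u(\bx)\le t$ forces $r(\bx)<a$, so $\beta=\mu\{u\le t\}<t$. For $\delta=1-t^N$, the left side of \eqref{eq:upper} is $\beta^N<1-\delta$.

(b) Since $\widehat{\mathbf{M}}_d^{-1}$ is positive definite, $r(\bx)\ge c\|\mathbf{v}_d(\bx)\|^2\ge c\|\bx\|^2$ for some $c>0$. Thus $r-a$ is a nonzero polynomial for every $a$, and its zero set has Lebesgue measure zero.
\end{proof}

It also matters that $r$ is fixed before calibration. \citet[Sect.~3.2]{tebjou} remark, without proof, that the guarantees persist for transductive conformal prediction. There, membership of a point $\by$ is tested with the Christoffel polynomial of $\cD\cup\{\by\}$. \citet{bian} showed that transductive methods lack PAC guarantees in general. The following example shows that \eqref{eq:lower} fails for this particular one.

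\begin{example}
Let $n=d=1$ and $N=2$, with $\mu$ uniform on $[0,1]$. A sample with mean $m$ and variance $\sigma^2>0$ has Christoffel polynomial $1+(z-m)^2/\sigma^2$. Write $\cD=\{a,b\}$ with $h=b-a>0$. If $y>b+h$, the mean $m$ of $a,b,y$ exceeds $b$, and $y-m=(m-a)+(m-b)$. So $y$ has the strictly highest score and is rejected. The same holds for $y<a-h$, so the coverage is at most $3h$. For $\delta=0.01$, it falls below $\delta^{1/2}=0.1$ with probability at least $\PP[h<1/30]=59/900>\delta$.
\end{example}

\section{Calibration with Outliers}
\label{sec:outliers}

Suppose now that at most $p$ points of $\cD$ are outliers, while the other points, the inliers, are i.i.d.\ from $\mu$. The positions of the outliers are unknown but fixed. (For random positions, we assume the same model conditionally on them.) The values of the outliers are arbitrary and may depend on the inliers. The estimate is now $C_{\cD}^{(p+1)/N}$, which disregards the $p$ highest scores.

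\begin{theorem}[Thm.~5 of \citealp{tebjou}]\label{thm:outliers}
For $0\le p<N$ and $\epsilon\in(0,1)$,
\begin{equation}\label{eq:outliers}
\PP\Bigl[\mu\bigl(C_{\cD}^{(p+1)/N}\bigr)\ge1-\epsilon\Bigr]\ge\sum_{i=p+1}^{N-p}\binom{N-p}{i}\epsilon^i(1-\epsilon)^{N-p-i}.
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:power} for a single point gives $w:=\mu\{u>1-\epsilon\}\ge\epsilon$. Fix $N-p$ inliers, and mark each one that satisfies $u>1-\epsilon$, independently, with probability $\epsilon/w$. The number of marks is binomial with parameters $N-p$ and $\epsilon$, so the right side of \eqref{eq:outliers} is the probability of at least $p+1$ marks. In that event, let $\bx$ be a marked point of lowest score. At least $p+1$ scores in $\cD$ are $\ge r(\bx)$, so the region contains $L(\bx)$, whose mass exceeds $1-\epsilon$.
\end{proof}

The original assumption $2p+1<N$ is not needed, although the sum is empty when $N\le2p$.

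\begin{example}
The bound is attained whenever $N\ge2p+1$. Let $\mu$ be uniform on $[0,1]$, let $r(x)=x$, and place $p$ outliers at $-1$. The coverage is at least $1-\epsilon$ exactly when at least $p+1$ of the $N-p$ inliers lie in $[1-\epsilon,1]$.
\end{example}

\section{Comparison with Earlier Proofs}
\label{sec:comparison}

For $N=1$, Theorem~\ref{thm:power} is the probability integral transform, together with its inequality form for distributions with atoms. Conversely, the general case follows from this one by independence, as is well known. A proof that quotes the transform therefore quotes the substance of the theorem, and a fair comparison has to include the proof of that step. Table~\ref{tab:comparison} lists what each argument uses.

\begin{table}[htbp]
\centering
\caption{Ingredients of proofs of the coverage guarantee}
\label{tab:comparison}
\small
\begin{tabular}{@{}lp{0.64\linewidth}@{}}
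\toprule
Proof & Ingredients\\
\midrule
\citet{tebjou} & A theorem of \citet{bates}, the probability integral transform, uniform order statistics\\
\citet{abb} & Reduction to uniform scores, the law of their order statistics\\
\citet{vovk} & A quantile, the masses on either side of it, two cases for the failure event\\
\citet{marques} & The law of the coverage of a finite batch, de Finetti's theorem\\
\citet{calafioreA} & Boundary axioms, exact moments, the Hausdorff moment theorem\\
This paper & One union bound, $N^{1/N}\to1$\\
\bottomrule
\end{tabular}
\end{table}

The closest competitor is the quantile argument, which is itself short. In our notation, it defines a threshold $q$ as an infimum and uses continuity of measure from each side to get $\mu\{r<q\}\le t\le\mu\{r\le q\}$. It then describes the failure event in terms of $q$, whether or not $q$ is an atom. Our proof has none of these steps. It constructs no threshold and uses no continuity property of the distribution function. It needs only that a finite sample has a point of highest score. Ties merely make the events in the union bound overlap, which does no harm.

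\section{Conclusion}

We derived the PAC guarantees for conformal reach set approximation from the inequality $\beta^N\le Nt^{N-1}$. The lower bound on coverage follows by taking roots, the upper bound by changing the sign of the score, and the bound with outliers by counting. The lower bounds hold for every measure and every measurable nonconformity function fixed before calibration. The upper bound holds precisely when there are no ties.

\end{document}
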